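# Identifying probabilistic timed automata with hidden clocks from positive data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logs of a timed system contain no negative examples, and they do not show states, guards or clock resets. We prove that two classes of probabilistic timed automata with distinguishable states can be PAC-learned from such logs in polynomial time. For delay automata, we learn the states and guards with no assumption on the delay distributions. The second class allows any number of clocks. It requires that each guard tests one clock, that resets are determined by source, event and target, and that the delays have bounded mean and densities of bounded variation that stay away from zero on a range covering the guard constants. If sparse noisy parities are hard to learn, this second result fails when guards may test two clocks, when the condition on resets is dropped, and when the densities may vanish.

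## 1. Introduction

Often the only thing known about a machine or a protocol is a record of what it did and when. A model built from this record should tell us which state the system is in and what it is likely to do next. Both can depend on timers that were started many events earlier, and the record does not say where.

Verwer, de Weerdt and Witteveen (2006) introduced the delay automaton (DA) as a model for timed data. Its guards test the time since the previous event. They proved that finding a DA of a given size consistent with a labeled sample is NP-complete, and they adapted state merging to this task. Since logs contain only positive examples, they closed by asking for both the algorithm and the complexity results to be extended to probabilistic timed automata. We study the following form of that question: *which timed automata can be learned in polynomial time from their own random behavior?*

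Without time, the standard sufficient condition is that any two states differ by some μ in the probability of a continuation (Ron et al., 1998; Clark & Thollard, 2004). With time, we know of heuristics and of convergence in the limit, but of no polynomial guarantee for learning unknown guards from positive data.

There are two obstacles. First, the learner does not know which time differences the guards test. Second, some mistakes can be neither avoided nor noticed, since a guard may be too narrow to appear in any sample. Strings assigned to a wrong state then corrupt the statistics for later states, and the error can grow geometrically along the string.

We prove three results, all for automata with distinguishable states.

- **Delay automata.** The states and real-valued guards can be PAC-learned in polynomial time for arbitrary delay distributions (Theorem 2).
- **Any number of hidden clocks.** The automaton and its distribution can be PAC-learned in polynomial time if each guard tests one clock, resets are determined by source, event and target, and the delays are *spread* (Theorem 3). Spread delays have regular densities that are bounded below over the range of the guards. Randomly perturbed histograms give both spread delays and distinguishable states (Corollary 4).
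- **Limits.** Assuming that sparse noisy parities are hard, none of these three conditions can be dropped. In particular, two clocks per guard are too many (Theorem 1).

Section 2 defines the model. Section 3 proves the hardness result, which shows that the growth of unnoticed errors is a real obstacle. Section 4 gives a state merging algorithm that prevents this growth. Section 5 discusses related work and open problems.

## 2. Background on Probabilistic Timed Automata and Identification

### 2.1. Probabilistic timed automata

We write a timed string as $(a_1,d_1)(a_2,d_2)\dots$, where $a_i$ is an event and $d_i\ge0$ is the delay before it. The timestamps are $t_0=0$ and $t_i=d_1+\dots+d_i$. As in the probabilistic real-time automata of Verwer et al. (2010), the state determines the law of the next event and delay, and the guards determine the next state.

**Definition 2.1** *A* probabilistic timed automaton *consists of a finite set of states $Q$, a start state $q_0$, a finite alphabet $\Sigma$, a finite nonempty set of clocks, and*

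- *for each state $q$, an* emission law *$P_q$ on $\Sigma\times\mathbb R_{\ge0}$;*
- *a finite set of transitions $\langle q,q',a,\phi,Y\rangle$. The guard $\phi$ is a satisfiable conjunction of constraints that each confine a clock to a real interval, and $Y$ is the set of clocks to be reset.*

*For each $q$ and $a$, the guards partition the set of all clock valuations.*

The automaton starts in $q_0$ with all clocks zero. In step $i$ it draws $(a_i,d_i)$ from $P_{q_{i-1}}$, advances all clocks by $d_i$, and takes the unique enabled transition to a state $q_i$. We write $n=|Q|$ and let $m$ be the number of transitions, so $n|\Sigma|\le m$.

**Definition 2.2** *The automaton is* simple *if*

- *(S1) every guard tests at most one clock, and*
- *(S2) transitions with the same source, event and target reset the same clocks.*

*A* probabilistic DA *has one clock, which is reset by every transition.*

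Condition (S2) is weaker than the restriction of Verwer et al. (2006) that no two transitions share their source, event and target.

We call $(q_{j-1},a_j,q_j)$ the *edge* of step $j$. Guards on two different clocks always overlap, so in a simple automaton all guards for a pair $(q,a)$ test the same clock. Let $R_{q,a}$ be the set of edges that reset this clock. The guards define a step function $g_{q,a}:\mathbb R_{\ge0}\to Q$. If $q_{i-1}=q$ and $a_i=a$, then

$$q_i=g_{q,a}(t_i-t_\ell),$$

where the *last reset* $\ell$ is the last step before $i$ whose edge is in $R_{q,a}$, or $0$ if there is none.

**Definition 2.3** *The automaton is* $B$-regular *if, whenever $a$ has positive probability in $q$, the delay given $a$ has mean at most $B$ and a density $f_{q,a}$ whose variation on $\mathbb R$ is at most $B$. It is* $B$-spread *if, in addition, all finite guard constants lie in $[0,1]$ and $f_{q,a}\ge1/B$ on $[0,2]$.*

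The bound on the constants fixes the unit of time. Guards may be arbitrarily narrow and events arbitrarily rare. Bounded variation implies

$$f_{q,a}\le B\qquad\text{and}\qquad\int|f_{q,a}(x+\Delta)-f_{q,a}(x)|\,dx\le B|\Delta|. \tag{1}$$

### 2.2. Distinguishability and identification

State merging compares states by their futures. Fix a horizon $L$. A *test* asks whether the next events spell a given word $w$, with $1\le|w|\le L$, and whether one specified delay among them is at most a given $c\in[0,\infty]$.

For a probabilistic DA, all tests are *admissible*. For a spread automaton, the admissible tests are those with $|w|=1$, together with all tests extended by the requirement that the first delay exceeds $1$. After such a delay every clock exceeds every constant. In both cases, therefore, the probability of passing an admissible test depends only on the current state.

**Definition 2.4** *The* signature *$\mathrm{sig}(q)$ is the vector of probabilities of passing the admissible tests from $q$. The automaton is* $\mu$-distinguishable *if the signatures of distinct states are at least $\mu$ apart in the supremum norm.*

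For DAs, the tests with $c=\infty$ give the usual untimed notion based on prefixes. Some condition of this kind is needed, since untimed automata can already encode noisy parities (Kearns et al., 1994).

A learner receives $\Sigma$, $L$, $\varepsilon$, $\delta$, bounds on $m$, $1/\mu$ and (where relevant) $B$, and independent samples of the first $2L$ steps. Our algorithms add and compare delays at unit cost.

**Definition 2.5** *A hypothesis automaton* $\varepsilon$-tracks *the target if its states can be identified with distinct states of the target so that, on a random string of the target, both visit the same states $q_0,\dots,q_L$ with probability at least $1-\varepsilon$. A hypothesis is* $\varepsilon$-close *if its law of the first $L$ steps is within total variation distance $\varepsilon$ of the target's.*

## 3. The Complexity of Learning Hidden Clocks

We first show where polynomial-time learning has to stop. A *noisy parity example* for a set $S\subseteq\{1,\dots,N\}$ of size $k$ is a pair $(\xi,\lambda)$. Here $\xi$ is uniform in $\{0,1\}^N$, and $\lambda=\pm1$ has conditional mean $\frac12(-1)^{\sum_{i\in S}\xi_i}$. The best known algorithms for finding $S$ take time $N^{\Omega(k)}$ (see Valiant, 2015).

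**Assumption.** *For every $c$ there is a $k$ such that no randomized algorithm finds $S$ from noisy parity examples in time $O(N^c)$ with probability $2/3$.*

In this section a learner is an ordinary randomized algorithm that reads as many bits of each delay as it wishes. It may output any hypothesis whose next-event probabilities can be computed in polynomial time.

**Theorem 1** *Under the assumption, for none of the following classes can a learner find an $\varepsilon$-close hypothesis with probability $1-\delta$ in time polynomial in $m,L,B,1/\mu,1/\varepsilon,1/\delta$ and the number of clocks:*

*(a) simple $B$-regular automata;*

*(b) $B$-spread automata that satisfy (S2) and test at most two clocks per guard;*

*(c) $B$-spread automata that satisfy (S1).*

*This holds even if any two states differ by $\mu$ in the probability of some next event.*

The difficulty in (a) and (b) is that distinguishable states leak whatever they store. A clock can evaluate a secret conjunction without leaking it, but reading the clock moves the result into the state. We therefore begin by reading conjunctions that are too rare to be observed. Each later conjunction is read only when its leak, combined with the leaks of earlier ones, forms a noisy parity.

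**Proof** *Classes and signals.* Fix constants $k$ and $b$, and let $p=1/\lceil N^{1/k}\rceil$. Let $x=(x^1,\dots,x^b)$ consist of $b$ blocks of $N$ independent bits, each equal to $1$ with probability $p$. Choose sets $S_1,\dots,S_b$ of size $k$ independently and uniformly. Let $y^j\in\{0,1\}^k$ be the restriction of $x^j$ to $S_j$. Put

$$\chi(y)=\prod_{i=1}^k\frac{p-y_i}{1-p},\qquad\text{so that}\qquad 2^{-k}/N\le p^k\le|\chi(y)|\le1.$$

For each sequence $v=(v^1,\dots,v^j)$ of nonzero vectors in $\{0,1\}^k$, with $0\le j\le b$, define a *class* and a *signal*:

$$\Lambda_v=\{x:(y^1,\dots,y^j)=v,\ y^{j+1}=0\},\qquad s_v(x)=\mathbf 1[(y^1,\dots,y^j)=v]\;\chi(y^{j+1}).$$

When $j=b$, the condition and the factor involving $y^{j+1}$ are omitted. The classes partition the set of all $x$, and each is a conjunction of conditions on single bits.

Number the sequences $1,\dots,M$ in order of decreasing length. Then $M$ is a constant and $s_M=\chi(y^1)$. Every signal is constant on every class, and

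$$|s_r|\ge p^k\text{ on }\Lambda_r,\qquad s_r=0\text{ on }\Lambda_{r'}\text{ for }r'>r. \tag{2}$$

*The automaton for (a).* Let $L=bN+M+1$. Delays are independent of events. The first is uniform on $[\frac12,\frac34]$ and all others are uniform on $[0,\frac1{4L}]$. We call delays in these ranges *on schedule*. During the first $L$ steps, a clock is then at least $\frac12$ exactly when it has never been reset.

A chain of $bN$ states emits the bits of $x$, using separate events for each position. Clock $r$ is reset by every bit that contradicts $\Lambda_r$. The chain leads to $(0,0)$, the first of the states $(h,z)$ with $0\le z\le h\le M$. State $(h,z)$ does one of two things, each with probability $\frac12$.

- It emits $\mathsf{go}_h$. If $h=M$, it moves to a sink. Otherwise, if $z\ge1$, it moves to $(h+1,z)$. If $z=0$, it moves to $(h+1,h+1)$ when clock $h+1$ is at least $\frac12$, and to $(h+1,0)$ when it is not.
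- It picks $r\in\{1,\dots,M\}$ uniformly, emits an event $(h,r,\lambda)$ with $\lambda=\pm1$, and moves to the sink. If $r\le h$ and $z\ge1$, the mean of $\lambda$ is half the value of $s_r$ on $\Lambda_z$. Otherwise the mean is zero.

The sink emits an event of its own forever, and events of probability zero lead to it.

In state $(h,z)$, the number $z$ is the index of the class of $x$ if that index is at most $h$, and $0$ otherwise. By (2), a sign with $r\le h$ therefore has mean $\frac12s_r(x)$ in either case. A string contains at most one sign, and nothing else in it depends on the secret sets.

States at different depths use disjoint sets of events, and each has an event of probability at least $\frac12$. For distinct states $(h,z)$ and $(h,z')$, let $r$ be the least nonzero member of $\{z,z'\}$. By (2), their probabilities of emitting $(h,r,+1)$ differ by at least $p^k/(8M)$. So the automaton is simple and regular, with $m=O(N^2)$ and $L,B,1/\mu=O(N)$. Here and below, hidden constant factors may depend on $k$ and $b$.

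*The automaton for (b).* Replace each delay, with probability $1/L$, by one that is uniform on $[0,2]$. Add a clock that every transition resets, and use it to send the run to the sink whenever a delay is off schedule. The result is $O(N)$-spread, satisfies (S2), and tests at most two clocks per guard. A run stays on schedule for $L$ steps with probability at least $(1-1/L)^L\ge\frac14$.

*A learner predicts the last sign.* Let $\psi$ be a $\pm1$-valued guess based on the first $L-1$ steps. Its *score* is $\psi\lambda$ if those steps are on schedule and step $L$ emits $(M,M,\lambda)$, and zero otherwise. The best guess has expected score at least

$$\alpha=2^{-M}p^k/(16M)=\Omega(1/N).$$

Suppose a polynomial-time learner exists. Run it with $\varepsilon=\delta=\alpha/12$, take the guess that is optimal for its hypothesis, and output the score $\Phi$ on a fresh string. Replacing the target by an $\varepsilon$-close hypothesis changes every expected score by at most $2\varepsilon$. Hence

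$$\mathbb E\Phi\ge\alpha-4\varepsilon-2\delta=\alpha/2.$$

The experiment takes time $O(N^c)$, where $c$ does not depend on $k$ or $b$. On other sources of strings we enforce the same time limit, using the guess $+1$ if it is exceeded.

*Removing the signals.* Let $H_j$ be the source in which every signal $s_v$ with $|v|\ge j$ is replaced by zero. Then $H_{b+1}$ is the target, and $\mathbb E\Phi=0$ under $H_0$.

The sources $H_{b+1}$ and $H_b$ differ only when all of $y^1,\dots,y^b$ are nonzero, which has probability at most $(kp)^b$. Take $b=k(c+2)$. Then $\mathbb E\Phi$ differs by $O(N^{-2})$ between these two sources. So for a uniformly chosen $j\in\{0,\dots,b-1\}$, it differs on average by $\Omega(1/N)$ between $H_{j+1}$ and $H_j$.

We can simulate this pair without knowing $S_{j+1}$. Choose the other secret sets ourselves. For each string take one example $(\xi,\lambda)$, and form $x^{j+1}$ by keeping each $1$ of $\xi$ with probability $2p$. These bits have the required law, and

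$$\mathbb E\big[(-1)^{\xi_i}\mid x^{j+1}_i\big]=\frac{p-x^{j+1}_i}{1-p}.$$

For a noisy parity example this gives $\mathbb E[\lambda\mid x]=\frac12\chi(y^{j+1})$. Use $\lambda$ whenever the string calls for a sign of mean $\frac12s_v(x)$ with $v=(y^1,\dots,y^j)$. All other signs can be generated from $S_1,\dots,S_j$. Noisy parity examples then produce $H_{j+1}$, and uniformly random examples produce $H_j$.

A random permutation of the coordinates makes any given $S$ uniform. With $O(N^3)$ repetitions we can therefore tell parity examples from uniform ones with error $o(1/N)$. A coordinate belongs to $S$ exactly when overwriting it with a random bit makes the examples uniform. So we find $S$ in time $O(N^{c'})$, with $c'$ independent of $k$. This contradicts the assumption.

*Case (c).* Use the delay laws of (b), with $L=N+2^{k-1}+4$, and a chain of states with separate events. The first $N$ steps emit a uniform $\xi$, and the first step goes to the sink if it is off schedule. For each pattern $u\in\{0,1\}^k$ of odd parity, a clock $\theta_u$ is reset by the bits of $\xi|_S$ that contradict $u$. The chain then continues as follows.

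1. For each such $u$, a step with two parallel transitions resets a clock $\theta$ exactly when $\theta_u\ge\frac12$.
2. A similar step resets a clock $\theta'$ exactly when $\theta\ge\frac12$.
3. The next step goes to the sink if more than $\frac14$ has elapsed since $t_1$, as measured by one more clock.
4. The next step tests whether $\theta'<\frac12$. It moves to a state that emits a sign of mean $\frac12$ if so, and to one that emits a sign of mean $-\frac12$ if not. Both lead to the sink.

This automaton is $O(N)$-spread and $\frac12$-distinguishable, and it satisfies (S1). If a run passes item 3, then $\theta'$ was reset exactly when $\xi|_S$ has even parity. So if less than $\frac12$ elapses between items 2 and 4, the sign is distributed as the label of $\xi$. Otherwise its mean is $-\frac12$, whatever $S$ is.

One example thus suffices to simulate one string. Score the final sign as before, with $\alpha=\frac18$. The expected score is at least $\alpha/2$ for parity examples and zero for uniform ones, which gives the same contradiction. □

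## 4. A Learning Algorithm for Probabilistic Timed Automata

**Theorem 2** *There is an algorithm that, for every $\mu$-distinguishable probabilistic DA, outputs with probability $1-\delta$ a DA with at most $n$ states and $m$ transitions that $\varepsilon$-tracks it. The running time is polynomial in $m,L,1/\mu,1/\varepsilon,1/\delta$. If the target is $B$-regular, the output can also be made $\varepsilon$-close, in time that is also polynomial in $B$.*

**Theorem 3** *There is an algorithm that, for every simple, $B$-spread, $\mu$-distinguishable automaton with any number of clocks, outputs with probability $1-\delta$ a simple automaton that $\varepsilon$-tracks it and is $\varepsilon$-close to it. The running time is polynomial in $m,L,B,1/\mu,1/\varepsilon,1/\delta$. The output has at most $n$ states, $m$ transitions and $n|\Sigma|$ clocks. It has one clock if the target has one.*

**Corollary 4** *Fix the states and transitions of a simple automaton with guard constants in $[0,1]$. Let each emission law be a histogram over $\Sigma$ and $H$ equal bins of $[0,2]$. Suppose that the histograms of different states are drawn independently, and that each bin probability has a density bounded by $\varphi$. Then the conclusion of Theorem 3 holds with probability $1-2\delta$, in time polynomial in $m,L,H,\varphi,1/\varepsilon,1/\delta$.*

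**Proof** By a union bound, with probability $1-\delta$ all bin probabilities are at least $\delta/(2\varphi mH)$, and the first bin probabilities of distinct states differ by at least $\delta/(2\varphi n^2)$. Theorem 3 then applies with $\mu=\delta/(2\varphi n^2)$ and $B=H+4\varphi m/\delta$. □

Both algorithms first learn a *decoder*, which reads off the state sequence of a string one step at a time and may abstain. The decoder cannot avoid all errors. We show that its errors stay inside a union of a few thin sets around the true guard boundaries, so they add up instead of multiplying. Section 4.1 gives the common merging step. Sections 4.2 and 4.3 supply its input for the two theorems, and Section 4.4 turns the decoder into an automaton.

### 4.1. Merging cells

Fix an integer $Z\ge100\max(m,L,1/\mu,B)$, omitting $B$ if it is not given. Until Section 4.4, "polynomial" means polynomial in $Z$.

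For an event $C$ determined by the first $i\le L$ steps, let $\mathrm{sig}(C)$ be the vector of conditional probabilities that the continuation passes the admissible tests. Then

$$\mathrm{sig}(C)=\sum_q\Pr[q_i=q\mid C]\,\mathrm{sig}(q). \tag{3}$$

We make two kinds of estimates, always from fresh samples. Signatures are estimated to within $\mu/20$. A probability is *compared* with a threshold $\rho$ and declared *small* or *large*, where small implies at most $2\rho$ and large implies at least $\rho$.

There will be polynomially many estimates, and all thresholds and conditioning probabilities will be at least inverse polynomial. We use Hoeffding's inequality and the DKW inequality (Massart, 1990). The latter says that the empirical distribution function of $s$ samples is uniformly within $\eta$ of the true one, except with probability $2e^{-2s\eta^2}$. The admissible tests form at most $2L^2|\Sigma|^L$ threshold families. So polynomially many samples make all estimates correct, except with probability $Z^{-2}$, and we assume from now on that they are correct. Distances between empirical signatures can be computed in polynomial time, since only observed words and delays matter.

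The decoder $D_i$ maps the first $i$ steps to a sequence of $i+1$ *names*, or abstains. We maintain that each name stores a signature within $\mu/10$ of that of a state, and that distinct names belong to distinct states. We identify names with these states. The decoder $D_0$ outputs one name, which stores the estimated signature of $q_0$. Let $U_i$ be the event that $D_i$ abstains, and $W_i$ the event that it outputs a wrong sequence.

**Definition 4.1** *A* cell system *for step $i$ is a polynomial-size family of disjoint events, called cells. They are determined by the first $i$ steps, recognizable in polynomial time, disjoint from $U_{i-1}$, and of at least inverse polynomial probability. There must also be an event $X_i$, which the learner need not know, such that*

- *(C1) $\Pr[X_i]\le Z^{-8}$;*
- *(C2) the probability that neither $U_{i-1}$ nor any cell occurs is at most $Z^{-3}$;*
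- *(C3) each cell $C\not\subseteq X_i$ has a state $p(C)$ such that $q_i=p(C)$ on $C\setminus(W_{i-1}\cup X_i)$ and $\Pr[q_i\ne p(C)\mid C]\le\mu/20$.*

The *merge* operation estimates the signatures of all cells and draws $Z^5$ strings. It takes the cells of these strings in turn. Whenever the signature of such a cell is more than $\mu/2$ from all stored signatures, it creates a name with that signature. It then labels every cell with a name at distance at most $\mu/2$, if there is one.

On a labeled cell, $D_i$ appends the label to the output of $D_{i-1}$. Elsewhere it abstains.

**Lemma 5** *Except with probability $2Z^{-3}$, the merge operation preserves the properties of the names, and*

$$W_i\subseteq W_{i-1}\cup X_i,\qquad\Pr[U_i]\le\Pr[U_{i-1}]+3Z^{-3}.$$

**Proof** Call a cell good if it is not contained in $X_i$. By (3) and (C3), its estimated signature is within $\mu/10$ of $\mathrm{sig}(p(C))$. It is therefore within $\mu/5$ of a name for $p(C)$, and at least $4\mu/5$ from a name for any other state.

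Except with probability $Z^{-3}$, no drawn string lies in $X_i$. Then only good cells create names, no state is named twice, and a good cell can only be labeled $p(C)$. This proves the claims about the names and about $W_i$.

If the good cells of a state have total probability at least $Z^{-4}$, the draw misses them with probability at most $e^{-Z}$. So all such states are named, except with probability $ne^{-Z}\le Z^{-3}$. New abstentions then have probability at most $Z^{-3}+Z^{-8}+nZ^{-4}\le3Z^{-3}$. □

When constructing the cells for step $i$, we may thus assume that

$$W_{i-1}\subseteq X_1\cup\dots\cup X_{i-1}. \tag{4}$$

### 4.2. Cells for delay automata

We cut the time axis finely. The danger is that misread strings concentrate in one piece and falsify its signature. By (4), these strings come from only a few pieces of earlier steps. We do not know which, so we discard every piece in which *any* earlier thin piece is too common.

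Put $\beta=Z^{-9}$ and $\kappa=Z^{-3}$. Draw $Z^{19}$ strings. Their $i$-th delays divide $\mathbb R_{\ge0}$ into *pieces*: the observed points, and the remaining intervals, which we call the *gaps of step $i$*. By the DKW inequality, $d_i$ lies in any given gap with probability at most $\beta$. We count this among the estimates assumed correct.

For a name $q$, an event $a$ and a piece $I$, the *candidate* $C(q,a,I)$ is the event that the output of $D_{i-1}$ ends in $q$, that $a_i=a$, and that $d_i\in I$. It becomes a cell if both of the following hold:

1. Its probability is large when compared with $Z^{-24}$.
2. For every $j<i$ and every gap $J$ of step $j$, the probability $\Pr[d_j\in J\mid C(q,a,I)]$ is small when compared with $\kappa$.

**Lemma 6** *For a probabilistic DA, these cells form a cell system.*

**Proof** Call a gap bad if some $g_{q,a}$ is not constant on it. Each step has at most $m$ bad gaps. Let $X_i$ be the event that $d_i$ lies in a bad gap. Then $\Pr[X_i]\le m\beta$, which gives (C1).

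If a cell $C=C(q,a,I)$ is not contained in $X_i$, then $g_{q,a}$ has a single value $p(C)$ on $I$. So $q_i=p(C)$ on $C\setminus W_{i-1}$. By (4) and the second rule,

$$\Pr[W_{i-1}\mid C]\le2\kappa Lm\le\mu/20.$$

This gives (C3).

There are at most $Z^{20}$ candidates, so the first rule discards probability at most $2Z^{-4}$. Suppose the second rule discards $C=C(q,a,I)$ because of a gap $J$ of step $j$. The event that $D_{i-1}$ is correct, ends in $q$, and $d_j\in J$ has probability at most $\beta$. Given this event, step $i$ has law $P_q$. Hence

$$\kappa\Pr[C]\le\Pr[C\text{ and }d_j\in J]\le\beta\,P_q(\{a\}\times I)+\Pr[C\cap W_{i-1}].$$

Summing over these candidates, which are disjoint, bounds their total probability by $(n\beta+Lm\beta)/\kappa\le Z^{-4}$. This gives (C2). □

### 4.3. Cells for hidden clocks

Now let the target be simple and $B$-spread. To find the last reset, we look backwards through the string and view the signature as a function of $t_i-t_j$. If step $j$ was the last reset, this function jumps at the guard boundaries. If step $j$ did not reset the clock, the random time between $j$ and the true reset smooths the jumps out.

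Put

$$\sigma=Z^{-5},\qquad\rho=Z^{-13},\qquad\gamma=Z^{-21},\qquad\beta=Z^{-22}.$$

A *slot* is an interval $[h\beta,(h+1)\beta)$ with $h\in\mathbb N$. We write $s_I$ for the left end of a slot $I$. A *breakpoint* is a point where two consecutive guard intervals of some $g_{q,a}$ meet. There are at most $m$ breakpoints.

For a given pair $(q,a)$, a slot is *free* if $g_{q,a}$ is constant on it. At most $m$ slots are not free, and all their points are within $\beta$ of a breakpoint.

Let $X_i$ be the event that $t_i-t_j$ is within $\beta$ of a breakpoint for some $j<i$. Given the past, each delay has density at most $B$. So every difference of timestamps with distinct indices also has density at most $B$. Together with (4), this gives

$$\Pr[X_i]\le2\beta BLm\le Z^{-19},\qquad\Pr[W_{i-1}]\le Z^{-18}. \tag{5}$$

**The scan.** A *history* consists of the first $i-1$ steps and the event $a_i$, but not the delay $d_i$. Consider a history in which the output of $D_{i-1}$ ends in $q$ and $a_i=a$. Position $j<i$ has *age* $u_j=t_{i-1}-t_j$. If $u_j<1$, it has the *key*

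$$v=(q,a,j,e,k),\qquad k=\lfloor u_j/\sigma\rfloor,$$

where $e$ is the decoded edge of step $j$, or a dummy value if $j=0$. There are at most $m^3L/\sigma\le Z^9$ keys.

Each key will be classified as *rare*, *sharp* or *flat*. The *scan* visits $j=i-1,i-2,\dots,0$ for as long as $u_j<1$. It passes flat keys, and it stops at the first key that is rare or sharp.

Keys are classified in order of decreasing $j$. Let $E_v$ be the event that the scan reaches position $j$ and finds the key $v$ there. This event depends only on the history and on keys already classified. The *slots of $v$* are the slots in $[(k+1)\sigma,2)$. For each of them, put

$$C(v,I)=E_v\cap\{t_i-t_j\in I\}.$$

- The key $v$ is *rare* if $\Pr[E_v]$ is small when compared with $\rho$.
- Otherwise it is *sharp* if it has slots $I,I'$ with $|s_I-s_{I'}|\le\gamma$ for which the estimated signatures of $C(v,I)$ and $C(v,I')$ are more than $\mu/2$ apart.
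- Otherwise it is *flat*.

Let $v$ be a key that is not rare, and let $I$ be one of its slots. On $E_v$ we have $I-u_j\subseteq[0,2]$. So every history in $E_v$, whether decoded correctly or not, leads into $C(v,I)$ with probability between $\beta/B$ and $\beta B$. It follows that $\Pr[C(v,I)]\ge\rho\beta/B$, and that every event $F$ determined by the history satisfies

$$\Pr[F\mid C(v,I)]\le B^2\Pr[F]/\rho\le Z^{15}\Pr[F].$$

We apply this to the event $F(j,I)$ that either $W_{i-1}$ occurs, or $s_I+t_j-t_{j'}$ is within $2\gamma$ of a breakpoint for some $j'<i$ with $j'\ne j$. Its probability is at most $Z^{-18}+4\gamma BLm\le2Z^{-18}$. Hence, for all slots $I,I'$ of $v$,

$$\Pr[F(j,I)\mid C(v,I')]\le2Z^{-3}. \tag{6}$$

In what follows, $g=g_{q,a}$ and $f=f_{q,a}$ refer to the pair $(q,a)$ of the key or history at hand, and $\ell$ is the true last reset. We call a key *resetting* if $j=0$ or $e\in R_{q,a}$.

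**Lemma 7** *Every sharp key is resetting.*

**Proof** Let $v$ be neither rare nor resetting, and let $I,I'$ be slots of $v$ with $\Delta=s_{I'}-s_I$ and $|\Delta|\le\gamma$. Put $G=E_v\setminus F(j,I)$, so that $\Pr[G]\ge\rho/2$.

On $G$ the history is decoded correctly, and thus $\ell\ne j$. When $t_i-t_j\in I\cup I'$, the clock value $t_i-t_\ell$ is within $2\gamma$ of $s_I+t_j-t_\ell$. By the definition of $G$, this neighborhood contains no breakpoint. So $q_i$ is the same function of the history on $C(v,I)\cap G$ and on $C(v,I')\cap G$.

The law of the history given $C(v,I)\cap G$ is obtained by restricting to $G$, weighting by

$$w_I=\int_If(s-u_j)\,ds,$$

and normalizing. The same holds for $I'$. If $j=i-1$, both weights are constant and the two laws coincide. Otherwise $u_j$ has density at most $B$, and (1) gives

$$\mathbb E\big[\mathbf 1_G|w_I-w_{I'}|\big]\le B\int_I\int_{\mathbb R}|f(s-u)-f(s+\Delta-u)|\,du\,ds\le B^2\beta\gamma.$$

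Both normalizing constants are at least $\rho\beta/(2B)$. So the two laws are within total variation distance $2B^3\gamma/\rho\le Z^{-5}$.

By (6), the laws of $q_i$ given $C(v,I)$ and given $C(v,I')$ are within $4Z^{-3}+Z^{-5}\le\mu/20$ of each other. By (3), the estimated signatures are at most $3\mu/20$ apart. So $v$ is not sharp. □

A resetting key can be flat. We show that this happens only when the exact clock value has almost stopped mattering. Let $p_\infty$ be the value of $g$ on $(1,\infty)$. Call a number $y$ *settled* if $g=p_\infty$ on every free slot in $[y,\infty)$. Any number above a settled one is settled.

**Lemma 8** *If $v=(q,a,j,e,k)$ is flat and resetting, then $(k+1)\sigma$ is settled.*

**Proof** We use downward induction on $j$. Suppose $(k+1)\sigma$ is not settled.

On $E_v\setminus W_{i-1}$ we have $\ell\ge j$. If $\ell>j$, the scan has passed position $\ell$. The key there is flat and resetting, and its last component is at most $k$. The induction hypothesis would then make $(k+1)\sigma$ settled. So $\ell=j$ throughout $E_v\setminus W_{i-1}$. By (3) and (6), for each free slot $I$ of $v$, the estimated signature of $C(v,I)$ is within $\mu/10$ of $\mathrm{sig}(g(I))$.

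Some free slot in $[(k+1)\sigma,\infty)$ has a value other than $p_\infty$. It lies in $[0,1]$, so it is a slot of $v$. The last slot of $v$ is free and has the value $p_\infty$. Hence two successive free slots of $v$ have different values. Their left ends are at most $(m+1)\beta\le\gamma$ apart, and their estimated signatures are at least $4\mu/5$ apart. So $v$ is sharp, a contradiction. □

**Lemma 9** *Suppose that the history is decoded correctly, that $d_i\ge\sigma$, and that either $u_\ell\ge1$ or the scan passes position $\ell$. Then $g(t_i-t_j)=p_\infty$ for every $j\le\ell$ such that $t_i-t_j$ lies in a free slot.*

**Proof** We have $t_i-t_j\ge u_\ell+\sigma$. If $u_\ell\ge1$, this exceeds $1$. Otherwise it is at least $(\lfloor u_\ell/\sigma\rfloor+1)\sigma$, which is a multiple of $\beta$ and is settled by Lemma 8. □

**The cells.** There are two kinds.

- For each sharp key $v$ and each slot $I\subseteq[(k+2)\sigma,2)$, the event $C(v,I)$ is a cell.
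- For each pair $(q,a)$ there is a *default cell*. It contains the strings with this decoded state and event for which either the scan meets only flat keys and $d_i\ge\sigma$, or the scan stops at a sharp key at position $j$ and $t_i-t_j\ge2$. We drop a default cell whose probability is small when compared with $\rho$.

The cells are disjoint, and $d_i\ge\sigma$ holds in all of them.

**Lemma 10** *For a simple $B$-spread automaton, these cells form a cell system.*

**Proof** Condition (C1) follows from (5). A string outside $U_{i-1}$ that lies in no cell meets a rare key, lies in a dropped default cell, or has $d_i<2\sigma$. The total probability of this is at most $2\rho Z^9+2\rho m+2\sigma B\le Z^{-3}$, which gives (C2).

For a default cell $C$, put $p(C)=p_\infty$, and consider a string in $C\setminus(W_{i-1}\cup X_i)$. If its scan meets only flat keys, Lemma 9 gives $q_i=p_\infty$. Otherwise $d_i>1$, with the same conclusion. By (5), the excluded strings have conditional probability at most $2Z^{-18}/\rho\le\mu/20$.

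If a cell $C(v,I)$ is not contained in $X_i$, then $I$ is free. Put $p(C)=g(I)$, and consider a string in the cell whose history is decoded correctly. By Lemma 7, $\ell\ge j$. If $\ell=j$, then $q_i=g(I)$.

If $\ell>j$, the scan has passed $\ell$. Lemma 9 then gives $g(I)=p_\infty$. It also gives $q_i=p_\infty$, unless $t_i-t_\ell$ is within $\beta$ of a breakpoint. That exception lies in both $X_i$ and $F(j,I)$. Together with (6), this proves (C3). □

### 4.4. From the decoder to an automaton

Let $\mathcal E=U_L\cup X_1\cup\dots\cup X_L$. By Lemmas 5, 6 and 10, the construction of $D_L$ succeeds except with probability $2Z^{-2}$. When it succeeds, $D_L$ is correct outside $\mathcal E$, and

$$\Pr[\mathcal E]\le L(3Z^{-3}+Z^{-8})\le Z^{-2}.$$

For Theorem 3 we must also choose the clocks. Let $\hat R_{q,a}$ be the set of edges that occur in a sharp key for $(q,a)$ at some step. By Lemma 7, $\hat R_{q,a}\subseteq R_{q,a}$. If the target is known to have one clock, we replace each of these sets by their union, which preserves the inclusion. Let $\mathcal A'$ be the target with each $R_{q,a}$ replaced by $\hat R_{q,a}$. For Theorem 2, let $\mathcal A'$ be the target itself.

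**Lemma 11** *Outside $\mathcal E$, the automaton $\mathcal A'$ visits the same states $q_0,\dots,q_L$ as the target.*

**Proof** Only the case of Theorem 3 needs an argument. Suppose the runs agree before step $i$, and let $\ell'\le\ell$ be the last reset in $\mathcal A'$. If $\ell'=\ell$, the runs also agree at step $i$.

Otherwise the edge of step $\ell$ is not in $\hat R_{q,a}$, so the scan does not stop at a sharp key at position $\ell$. By Lemma 7 it meets no sharp key at a position above $\ell$. It meets no rare key, because the decoder does not abstain. So Lemma 9 applies, and both automata move to $p_\infty$. □

**Proof of Theorems 2 and 3** Draw $N$ further strings and decode them. Except with probability $NZ^{-2}$, none lies in $\mathcal E$. We may therefore analyze the remaining steps as if the true runs were given: those of $\mathcal A'$ for the guards, and those of the target for the emission laws.

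*Guards.* The clock values of $\mathcal A'$ can be computed from its runs. For each $(q,a)$, sort the observed values, join neighbors with the same target into intervals, and extend the intervals until they meet. This is the *finalize* routine of Verwer et al. (2006). An unobserved pair gets a self-loop. No pair receives more intervals than it has in the target, so there are at most $m$ transitions.

Consider one more string. The hypothesis follows $\mathcal A'$ on it if every transition that it uses is used with a clock value between two values observed for that transition. Among $N+1$ strings, at most $2m$ violate this condition with respect to the others, since each such string must be the only one attaining the least or the greatest value of some transition. By symmetry, the expected probability of a violation is at most $2m/(N+1)$. By Markov's inequality it is at most $\varepsilon/4$, except with probability $8m/(\varepsilon N)$. By Lemma 11, the hypothesis then $(\varepsilon/4+Z^{-2})$-tracks the target.

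*Emission laws.* Suppose the target is $B$-regular. Call a state frequent if it occurs among $q_0,\dots,q_{L-1}$ with probability at least $\varepsilon/(4n)$. From each string in which $q$ so occurs, take the emission that follows the first visit. These emissions are independent samples of $P_q$.

A histogram with bins of width $w$ on $[0,T)$ and one overflow bin approximates $P_q$ to within $Bw+B/T$ in total variation. So for $N$ polynomial in $m,L,B,1/\varepsilon,1/\delta$, the empirical histograms of all frequent states are within $\varepsilon/(4L)$ of their emission laws, except with probability $\delta/4$.

Couple the hypothesis and the target step by step. Their first $L$ steps agree unless the target's string visits an infrequent state, is not tracked, or one of the $L$ couplings fails. The total probability of these events is at most $3\varepsilon/4+Z^{-2}$.

Choose $N\ge32m/(\varepsilon\delta)$ large enough for the histograms, and then $Z\ge100N/(\varepsilon\delta)$, subject also to the bound in Section 4.1. The errors are then at most $\varepsilon$, the failure probabilities sum to less than $\delta$, and the running time is polynomial.

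*One clock.* The learner need not be told that the target has one clock. It can try the union of the sets $\hat R_{q,a}$ first, and keep the resulting automaton if it is consistent with the decoded sample, has no more transitions than the automaton with separate clocks, and agrees with $D_L$ on enough fresh strings. Concretely, run everything above with $\varepsilon/8$ and $\delta/4$, and require the probability of disagreement with $D_L$ to be small when compared with $\varepsilon/8$. An automaton that is kept then $(\varepsilon/4+Z^{-2})$-tracks the target, so the coupling argument applies.

To make sure that the comparison of sizes cannot reject the union for a one-clock target, note that the proof of Lemma 11 applies to both choices of reset sets. Whenever the two give different clock values at a decoded step, both values exceed $1$ or lie in free slots above a settled number. In either case, that observation and all observations with a larger value have the target $p_\infty$. The two sorted lists therefore differ only within their final block of target $p_\infty$, and they yield equally many intervals. □

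**Algorithm 1** Learning a probabilistic timed automaton

```
Require: samples of the target; L, ε, δ; bounds on m, 1/μ and B.
Create a name for the start state.
for i = 1, ..., L do
    if the target is a DA then
        form the candidates and filter them           (Section 4.2)
    else
        classify the keys for j = i-1, ..., 0
        form the cells and record the sharp edges     (Section 4.3)
    end if
    merge the cells into names, giving D_i            (Section 4.1)
end for
Decode fresh strings with D_L.
return the clocks, guards and histograms fitted to them   (Section 4.4)
```

## 5. Discussion and Related Work

Verwer et al. (2006) concluded that certain timed automata are not much harder to learn than untimed ones. For positive data and distinguishable states, Theorem 2 confirms this for their model. Theorem 3 extends it to any number of hidden clocks in simple automata with spread delays. Theorem 1 shows, under the parity assumption, that distinguishability alone is no longer enough once there are clocks.

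The closest earlier algorithm is RTI+ (Verwer et al., 2010), which learns probabilistic DAs using likelihood-ratio tests. We know of no finite-sample guarantee for it. State merging for probabilistic automata (Carrasco & Oncina, 1994) has also been adapted to continuous-time Markov chains (Sen et al., 2004; Mao et al., 2016) and to generalized semi-Markov processes (de Matos Pedro et al., 2012). The guarantees there concern the limit.

Polynomial PAC bounds are known for untimed automata (Ron et al., 1998; Clark & Thollard, 2004; Palmer & Goldberg, 2007; Baumgartner & Verwer, 2026). In that setting a rare transition is recognizable from its symbol, so unnoticed errors do not arise.

For labeled data, Verwer et al. (2011) proved that deterministic timed automata are efficiently identifiable in the limit with one clock, but not with two. Theorem 3 does not contradict this, since it asks for accuracy on the system's own behavior up to a horizon. Algorithms that learn hidden resets from queries (An et al., 2020; Waga, 2023; Teng et al., 2024; Doveri et al., 2026) require a teacher.

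Several of our tools are borrowed. Merging by signatures follows the untimed PAC algorithms. Decoding hidden states step by step resembles the method of Du et al. (2019), and abstaining on unfamiliar inputs follows Li et al. (2008). Comparing observations on the two sides of a threshold is the idea of regression discontinuity (Thistlethwaite & Campbell, 1960). To our knowledge, the masking construction of Section 3, the filter of Section 4.2 and the scan of Section 4.3 are new.

Our polynomials have high degree, and we make no claim about practical running time. Two questions also remain. The automata in Theorem 1 use a number of clocks that grows with the exponent to be ruled out, so conjunctive guards may still be learnable for each fixed number of clocks. And in our model the clocks affect only the choice of transition. It would be useful to allow them to affect the emission laws as well.
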